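# On the Consistency of Adversarial Training under Interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adversarial training is widely believed to generalize poorly once it fits the training data, and known guarantees for general label distributions require early stopping or regularization. This paper shows that in high dimensions neither is needed. We train a two-layer network of polynomial width, ReLU included, by the plain min-max algorithm. The data are $n=d^{\alpha}$ Gaussian inputs with arbitrary binary labels, where $\alpha$ is not an integer. Under the squared hinge loss, the network eventually fits every label, noisy or not, on the whole attack set around each input. Nevertheless, from well before interpolation and forever after, its adversarial risk is asymptotically at most that of the best polynomial of degree $\lfloor\alpha\rfloor$. For $\mathcal L_2$ attacks of fixed radius, this benchmark approaches the minimal adversarial risk over all measurable predictors as $\alpha$ grows, uniformly in the dimension and the labels. Long training with the logistic loss reaches the same benchmark. The proof rests on an adversarial generalization bound that is also a Lyapunov function of the training dynamics.

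## 1 INTRODUCTION

Adversarial training (Madry et al., 2018) is the standard defense against small perturbations of test inputs. Ordinary training can often be run to zero training error without harm, but adversarial training of deep networks is observed to overfit (Rice et al., 2020). Xing, Song and Cheng (2021) proved a related dichotomy for linear models and lazy two-layer networks in regression. In low dimensions, adversarial training with a smoothed attack reaches the best adversarial risk of a linear predictor. When $d\gg n$, it interpolates and does no better than the null model. They concluded that interpolation obstructs robust consistency, proposed a LASSO penalty, and left classification open. We ask whether interpolation itself is the obstruction.

Let $y\in\{\pm1\}$, let $\mathcal Z\subset\mathbb R^d$ be the attack set, and let $[v]$ denote $v$ clipped to $[-1,1]$. The adversarial risk and the adversarial training loss of a predictor $f$ are

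$$
R(f)=\mathbb E\sup_{z\in\mathcal Z}\big([f(x+z)]-y\big)^2,\qquad
\widehat L(f)=\frac1n\sum_{i=1}^n\sup_{z\in\mathcal Z}\ell\big(y_if(x_i+z)\big).
$$

Unless stated otherwise, $\ell(v)=(1-v)_+^2$ is the squared hinge loss. We study the following algorithm, which has no penalty, projection or stopping rule.

> **Algorithm 1.** For $m=0,1,2,\dots$
> 1. For each $i$, choose $\widetilde x_i\in x_i+\mathcal Z$ maximizing $\ell(y_if_{\theta^{(m)}}(\widetilde x_i))$.
> 2. With these points fixed, set $\theta^{(m+1)}=\theta^{(m)}-\frac{\eta}{n}\sum_i\nabla_\theta\,\ell(y_if_{\theta^{(m)}}(\widetilde x_i))$.

Three lines of theory bear on the question. The first gives negative results for interpolation and over-parameterization (Donhauser et al., 2021; Hassani and Javanmard, 2024; Hao and Zhang, 2024; Li and Li, 2025; Peng and Yang, 2026; Hou, 2026). In a model with unconstrained gradient-flow attacks, Fu and Wang (2024) find that long adversarial training degenerates to standard training. The second line studies wide networks. Gao et al. (2019) and Zhang et al. (2020) control the training loss. Li and Telgarsky (2023) reach the optimal adversarial surrogate risk with early stopping, and ask whether early stopping is necessary. The third line proves benign overfitting of adversarial training for particular signal-plus-noise mixtures (Chen et al., 2023; Wang et al., 2024; Zhang et al., 2026). We know of no earlier theorem in which adversarial training interpolates and is nearly optimal for arbitrary labels.

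Our contributions are as follows.

First, Algorithm 1 interpolates robustly, and at all sufficiently late times its risk is at most that of the best polynomial of degree $\lfloor\log n/\log d\rfloor$, up to $o(1)$ (Section 2.2).

Second, under $\mathcal L_2$ attacks, polynomially many samples bring the interpolating network arbitrarily close to the minimal adversarial risk and the minimal adversarial classification error over all measurable predictors (Section 2.3).

Third, the same benchmark is reached by long training with the logistic loss (Section 3).

Several ideas come from the theory of standard training. The split into a learnable polynomial part and a nearly orthogonal remainder follows Ghorbani et al. (2021) and Mei et al. (2022); Ghosh et al. (2022) describe the corresponding dynamics. Theorem 2 has the form of the optimistic rates of Koehler et al. (2021) and Zhou et al. (2022). The role of the squared hinge loss in benign overfitting appears in the latter paper and in Shamir (2022). Our potential function is of the type used by Oymak and Soltanolkotabi (2019). What has to be shown here is that generalization and optimization are governed by the same constant, uniformly over all attacks. Lange et al. (2026) learn robust classifiers under Gaussian inputs by algorithms other than adversarial training.

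**Data model.** Let $\gamma=N(0,\Sigma)$, where $\operatorname{tr}\Sigma=d$ and the eigenvalues of $\Sigma$ lie in $[1/\Lambda,\Lambda]$. The samples are i.i.d., $d\to\infty$, and we assume the following.

- The law of $x$ has a density $w$ with respect to $\gamma$, and $\|w\|_{L^q(\gamma)}\le C_q$ for every $q<\infty$. This covers Gaussian inputs, and Gaussian mixtures with common covariance $\Sigma$ and means of bounded norm.
- The law of $y$ given $x$ is arbitrary and may depend on $d$.
- $\mathcal Z$ is compact, contains $0$, and lies in the Euclidean ball of radius $\rho=d^{o(1)}$, $\rho\ge1$. This covers both attack scales of Xing et al.: $\mathcal L_2$ with fixed radius, and $\mathcal L_\infty$ with radius $O(1/\sqrt d)$.
- $n=d^{\alpha+o(1)}$ for a fixed non-integer $\alpha>0$. We write $k=\lfloor\alpha\rfloor$.

The constants $\Lambda$ and $C_q$ do not depend on $d$.

## 2 HIGH DIMENSIONAL ASYMPTOTICS

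### 2.1 Two-layer neural networks

Put $u=x/\sqrt d$, $s=\|u\|^2$ and $\bar x=(u,1)$. The network is

$$
f_\theta(x)=\frac1{\sqrt h}\sum_{j=1}^h a_j\,\phi(\theta_j^\top\bar x).
$$

For $j\le h/2$, fix $a_j=1$ and $a_{j+h/2}=-1$, and draw $\theta^{(0)}_j=\theta^{(0)}_{j+h/2}\sim N(0,I_{d+1})$ independently. The network thus starts at zero. We abbreviate $f_T=f_{\theta^{(T)}}$.

We assume that $\phi$ is Lipschitz with derivative $\phi'(v)=c+\nu((-\infty,v])$, where $\nu$ is a nonzero finite signed measure. ReLU, leaky ReLU, sigmoid, tanh, softplus and GELU all qualify.

The tangent kernel is $K(x,x')=\bar x^\top\bar x'\;\mathbb E[\phi'(\theta^\top\bar x)\phi'(\theta^\top\bar x')]$, with $\theta\sim N(0,I_{d+1})$. Let $\psi_s$ be the convolution of $\phi'$ with $N(0,s)$, and let $\mathcal M=L^2(N(0,1))^2$. Define

$$
\mu_j(s)=\Big(\psi_s^{(j)}/\sqrt{j!},\ \psi_s^{(j-1)}/\sqrt{(j-1)!}\Big)\in\mathcal M,
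$$

with second component zero when $j=0$. A Hermite expansion conditional on the bias gives $K(x,x')=\langle\Phi(x),\Phi(x')\rangle$, where

$$
\Phi(x)=\bigoplus_{j\ge0}u^{\otimes j}\otimes\mu_j(s)\ \in\ \mathcal H=\bigoplus_{j\ge0}\mathrm{Sym}^j(\mathbb R^d)\otimes\mathcal M .
$$

We call $j$ the level; levels $j\ge1$ are zero at $x=0$. For $U\in\mathcal H$, write $f_U(x)=\langle U,\Phi(x)\rangle$. The constant

$$
\kappa=\sum_{j>k}\|\mu_j(1)\|^2\in(0,\infty)
$$

is the mass of the kernel above level $k$.

### 2.2 Effect of interpolation

Define the benchmark

$$
R_k^*=\inf_{\deg P\le k}\ \mathbb E\sup_{z\in\mathcal Z}\big(P(x+z)-y\big)^2 .
$$

For $k=1$ this is the benchmark $R^*$ of Xing et al., with an intercept allowed.

**Theorem 1.** *Fix $\alpha'\in(k,\alpha)$. There is $C_0$, depending only on $\alpha$, such that if $h\ge d^{C_0}$ and $\eta\le d^{-C_0}$, then the following hold with probability tending to 1.*

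*(i) The adversarial training error is zero whenever $\eta T\ge(n\log n)/\kappa$. The weights converge, and the limit satisfies $[f_\infty(x_i+z)]=y_i$ for all $i$ and all $z\in\mathcal Z$.*

*(ii) The risk obeys*

$$
\sup_{d^{\alpha'}/\eta\,\le\,T\,\le\,\infty}R(f_T)\le R_k^*+o(1).
$$

The empirical adversarial risk therefore falls to exactly zero, while the guarantee available before interpolation survives unchanged. The proof is in Appendix B. Its statistical ingredient is the following bound, proved in Appendix A.

**Theorem 2.** *Fix a constant $C_1$. With probability tending to 1, simultaneously for all $U$ with $\|U\|^2\le C_1n$,*

$$
\sqrt{R(f_U)}\le\sqrt{\widehat L(f_U)}+\sqrt{\kappa/n}\,\|U\|+o(1).\tag{1}
$$

Losing any constant factor in (1) would lose consistency. With the exact constant, the right side is non-increasing along training, up to a factor $1+o(1)$. The reason is that all attacked copies of $x_i$ push the prediction toward $y_i$, so their gradients cannot cancel. The loss then falls fast enough to pay for the growth of the norm.

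**Remark 1.** The regime $d\gg n$, in which Xing et al. observe the null risk, corresponds to $k=0$, where the benchmark is the best constant. Their vanishing initialization makes the network essentially linear, so it interpolates only when data are scarce. Theorem 1 separates interpolation from scarcity of data. It does not contradict their theorems, which concern real labels and the two-sided squared loss.

### 2.3 Reaching the minimal adversarial risk

Let $R^*_\infty=\inf_fR(f)$ over all Borel functions. For the classifier that predicts $+1$ on a Borel set $\Omega$, the adversarial error is

$$
\mathcal E(\Omega)=\mathbb P\big(y=1,\ x+\mathcal Z\not\subset\Omega\big)+\mathbb P\big(y=-1,\ (x+\mathcal Z)\cap\Omega\neq\emptyset\big).
$$

Let $\mathcal E^*=\inf_\Omega\mathcal E(\Omega)$. The quantities involved are universally measurable.

**Theorem 3.** *Let $\mathcal Z$ be the $\mathcal L_2$ ball of fixed radius $\epsilon>0$, and let $\delta\in(0,1)$. There is $\alpha_0$, depending only on $\delta,\epsilon,\Lambda$ and $(C_q)$, with the following property. For every non-integer $\alpha>\alpha_0$, in the setting of Theorem 1, with probability tending to 1 and for all $d^{\alpha'}/\eta\le T\le\infty$,*

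$$
R(f_T)\le R^*_\infty+\delta^2,\qquad
\frac1{2\delta}\int_{-\delta}^{\delta}\mathcal E(\{f_T>\tau\})\,d\tau\le\mathcal E^*+\delta .
$$

The proof is in Appendix C. The threshold $\tau$ is drawn once and is known to the attacker. Every such threshold gives $f_\infty$ zero adversarial training error. We randomize it because minimizing a convex adversarial loss need not give an optimal classifier at a fixed threshold (Meunier et al., 2022).

**Example 1.** Let $x\sim N(0,I)$, and let $y=1$ exactly when $|x_1|<\epsilon$. The true labelling rule has adversarial error $\mathbb P(|x_1|<2\epsilon)$, whereas the constant classifier $-1$ has error $\mathbb P(|x_1|<\epsilon)$. For large $\alpha$, the trained network fits every training label and is still strictly more robust than the rule that generated the labels. Interpolation thus preserves what adversarial training gains over standard learning.

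## 3 LOGISTIC ADVERSARIAL TRAINING

With the logistic loss $\ell(v)=\log(1+e^{-v})$, the margins keep growing. We therefore normalize by the adversarial training margin $\mathrm m_T=\min_{i}\min_{z\in\mathcal Z}y_if_T(x_i+z)$.

**Theorem 4.** *For every $\delta>0$ there is $A_0$ such that, for every $A>A_0$, there is $C_0$ with the following property. Run Algorithm 1 with the logistic loss, $h\ge d^{C_0}$ and $\eta\le d^{-C_0}$. With probability tending to 1, for all $T$ with $d^{A_0}\le\eta T\le d^A$,*

$$
\mathrm m_T>0\quad\text{and}\quad R(f_T/\mathrm m_T)\le R^*_k+\delta .
$$

The proof is in Appendix B. By Lemmas 5 and 6, the conclusions of Theorem 3 also hold for $f_T/\mathrm m_T$ in such a time window.

## 4 CONCLUSION AND FUTURE WORKS

For wide two-layer networks on high dimensional Gaussian inputs, interpolation does not prevent robust consistency. Plain adversarial training fits arbitrary noisy labels and still approaches the best possible adversarial performance. In this setting, the answer to the question of Li and Telgarsky (2023) is that early stopping is not necessary.

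Several questions remain. First, our proofs exclude integer $\alpha$, and also attacks of polynomially large Euclidean length, such as $\mathcal L_\infty$ attacks of constant radius. Second, we assume exact attacks and lazy training, and we have not optimized $\alpha_0$ or $C_0$. Third, the monotonicity argument uses a one-sided loss. It would be interesting to know whether the surrogate attack of Xing et al. yields a counterpart for regression.

# Appendix

Appendix A proves Theorem 2, Appendix B proves Theorems 1 and 4, and Appendix C proves Theorem 3. Constants $C$ do not depend on $d$. We write "whp" for "with probability tending to 1", and $\sup_z$ runs over $\mathcal Z$. Tensors carry the Frobenius norm. We use three standard facts.

**(F1)** A scalar or vector-valued Hermite polynomial $H$ of pure degree $j$ satisfies $\|H\|_{L^p(\gamma)}\le(p-1)^{j/2}\|H\|_{L^2(\gamma)}$ for $p\ge2$ (Janson, 1997, Chapter 5). Combining this with Cauchy–Schwarz against $w$, every nonnegative polynomial $Q$ of degree at most $2j$ satisfies $(\mathbb EQ^q)^{1/q}\le C q^j\,\mathbb E_\gamma Q$ for $q\ge1$, where $C$ depends on $j$. In particular, $\mathbb E\max_{i\le n}Q(x_i)\le d^{o(1)}\mathbb E_\gamma Q$.

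**(F2)** Independent positive semidefinite $D\times D$ matrices satisfy (Tropp, 2016, Theorem 5.1)

$$
\mathbb E\Big\|\sum X_i\Big\|_{\rm op}\le2\Big\|\sum\mathbb EX_i\Big\|_{\rm op}+C\log(2D)\,\mathbb E\max_i\|X_i\|_{\rm op}.
$$

**(F3)** Let $G=\{x:|\|x\|^2-d|\le d^{0.6}\}$, and let $x'$ be an independent copy of $x$. Gaussian tail bounds and Cauchy–Schwarz show that $\{x\notin G\}$ and $\{|x^\top x'|>d^{0.6}\}$ have probability at most $e^{-d^{0.1}}$ for large $d$. On $G+\mathcal Z$ we have $|s-1|\le d^{-1/3}$. Whp all $x_i$ lie in $G$, and attacked copies of distinct training inputs have cosine at most $d^{-1/3}$ in absolute value. We work on this event when stating whp bounds.

## A Proofs for the generalization bound

### A.1 Hermite features under attack

For a polynomial $q=\sum_j\langle B_j,u^{\otimes j}\rangle$ with symmetric tensors $B_j$, put $|q|=\sum_j\|B_j\|$. Let $\Gamma=\Sigma/d$ and $\mathcal D=\frac12\sum_{a,b}\Gamma_{ab}\partial_{u_a}\partial_{u_b}$. Since $\|\Gamma\|\le Cd^{-1/2}$ in Frobenius norm, polynomials of bounded degree satisfy

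$$
|\mathcal Dq|\le Cd^{-1/2}|q|.\tag{2}
$$

For a symmetric tensor $B$ of order $j$, define $H_B$ and the symmetric tensor $\Psi_j(x)$ by

$$
H_B(x)=\langle B,\Psi_j(x)\rangle=e^{-\mathcal D}\langle B,u^{\otimes j}\rangle .
$$

These are the Hermite polynomials of pure degree $j$ for $\gamma$, and

$$
\mathbb E_\gamma H_B^2=j!\,\langle B,\Gamma^{\otimes j}B\rangle\asymp d^{-j}\|B\|^2.\tag{3}
$$

By (F1), the upper bound in (3) also holds under the law of $x$.

**Lemma 1.** *Fix $j>k$, and let $B$ range over symmetric tensors of order $j$.*

*(a) $\mathbb E\sup_zH_B(x+z)^2\le d^{-j+o(1)}\|B\|^2$.*

*(b) Whp the Gram matrix of $\Psi_j(x_1),\dots,\Psi_j(x_n)$ is $I+o(1)$ in operator norm.*

*(c) Whp, for all $B$, $\ \sum_i\sup_z\big(H_B(x_i+z)-H_B(x_i)\big)^2\le o(1)\|B\|^2$.*

*Proof.* For any fixed order $r$, (3) gives $\mathbb E_\gamma\|\Psi_r\|^2\le C$. Hence (F1) and (F2) give

$$
\mathbb E\Big\|\sum_i\Psi_r(x_i)\Psi_r(x_i)^\top\Big\|_{\rm op}\le d^{o(1)}(nd^{-r}+1).\tag{4}
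$$

By Markov's inequality, a bound of the same form holds whp.

Since $e^{-\mathcal D}$ commutes with translations,

$$
H_B(x+z)=\sum_{r=0}^j\binom jr\big\langle B,\Psi_{j-r}(x)\otimes(z/\sqrt d)^{\otimes r}\big\rangle .
$$

The $r$th term is at most $C(\rho/\sqrt d)^r\|B\Psi_{j-r}(x)\|$ in absolute value, where $B\Psi_{j-r}$ is the partial contraction. Applying (3) to each slice of $B$ proves (a). Applying (4) to each slice bounds the sum in (c) by

$$
d^{o(1)}\sum_{r=1}^jd^{-r}(nd^{r-j}+1)\|B\|^2\le d^{o(1)}(nd^{-j}+d^{-1})\|B\|^2 .
$$

This proves (c), because $\alpha<j$.

For (b), (2) gives $\|\Psi_j(x)-u^{\otimes j}\|\le Cd^{-1/2}$ on $G$. So the diagonal entries tend to 1 uniformly. The off-diagonal part is four times the average of its $I\times I^c$ blocks over uniformly random $I\subset\{1,\dots,n\}$. It suffices to bound one block.

Condition on $(x_i)_{i\in I}$, and let $M$ be the matrix with rows $\Psi_j(x_i)$, $i\in I$. The columns $v=M\Psi_j(x)$ of the block are independent. By (3),

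$$
\|\mathbb Evv^\top\|_{\rm op}\le Cd^{-j}\|M\|_{\rm op}^2,\qquad \mathbb E_\gamma\|v\|^2\le Cnd^{-j}\|M\|_{\rm op}^2 .
$$

By (F1) and (F2), the expected squared operator norm of the block is at most $nd^{-j+o(1)}\,\mathbb E\|M\|_{\rm op}^2$. By (4) this tends to zero, uniformly in $I$. ∎

### A.2 Decomposition of the tangent model

Set $N=3(k+2)$. Let $\mathcal P$ be the space of functions $p=\sum_{r=0}^N(s-1)^rq_r$ with $\deg q_r\le k$. Let $|p|_{\mathcal P}$ be the infimum of $\sum_r|q_r|$ over such representations. Then $\dim\mathcal P\le Cd^k$, and $|p(x)|\le C|p|_{\mathcal P}$ on $G+\mathcal Z$.

**Lemma 2.** *There is a deterministic linear map $U\mapsto p_U\in\mathcal P$, with $|p_U|_{\mathcal P}\le C\|U\|$, such that the following hold for $g_U=f_U-p_U$.*

*(a) Every $p\in\mathcal P$ equals $p_V$ for some $V$ supported on levels at most $k$, with $\|V\|\le C|p|_{\mathcal P}$.*

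*(b) $\mathbb E\big[1_G(x)\sup_zg_U(x+z)^2\big]\le o(1/n)\|U\|^2$ for all $U$.*

*(c) Whp, for all $U$, $\ \sum_i\sup_zg_U(x_i+z)^2\le(\kappa+o(1))\|U\|^2$.*

*(d) Whp, for every $v\in\mathbb R^n$ there is $W\in\mathcal H$ with*

$$
\|W\|^2\le\frac{1+o(1)}{\kappa}\|v\|^2,\qquad\sum_i\sup_z\big(f_W(x_i+z)-v_i\big)^2\le o(1)\|v\|^2 .
$$

*Proof.* **Construction.** The heat equation $\partial_s\psi_s=\frac12\psi_s''$ shows that each $\mu_j$ is smooth near $s=1$. For $j,r\le N$, let $B_{j,r}$ be the contraction of the level-$j$ component of $U$ with $\mu_j^{(r)}(1)/r!$. Put $q_{j,r}=\langle B_{j,r},u^{\otimes j}\rangle$. Then $\|B_{j,r}\|\le C\|U\|$. On $G+\mathcal Z$, Taylor's theorem gives

$$
f_U=\sum_{j,r\le N}(s-1)^rq_{j,r}+\langle U,\Phi_{>N}\rangle+O(d^{-k-2}\|U\|),
$$

where $\Phi_{>N}$ collects the levels above $N$. Let $\pi$ be the projection in $L^2(\gamma)$ onto polynomials of degree at most $k$, and define

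$$
p_U=\sum_{j,r\le N}(s-1)^r\,\pi q_{j,r}.
$$

Write $q_{j,r}=e^{-\mathcal D}e^{\mathcal D}q_{j,r}$ and use (2). This shows that $q_{j,r}$ is $H_{B_{j,r}}$ plus Hermite terms of lower degree whose tensors have norm at most $Cd^{-1/2}\|U\|$. It follows that $|p_U|_{\mathcal P}\le C\|U\|$, and that

$$
|p_U|_{\mathcal P}\le Cd^{-1/2}\|U\|\quad\text{if $U$ is supported on levels above $k$.}\tag{5}
$$

It also follows that on $G+\mathcal Z$,

$$
g_U=\langle U,\Xi\rangle+e_U,\qquad \Xi(x)=\Big(\bigoplus_{k<j\le N}\Psi_j(x)\otimes\mu_j(1)\Big)\oplus\Phi_{>N}(x).\tag{6}
$$

Here $|e_U|$ is at most $Cd^{-k-2}\|U\|$ plus a bounded number of terms $|H_B|$, each with order in $(k,N]$ and $\|B\|\le Cd^{-1/3}\|U\|$.

**Proof of (a).** The function $\psi_1'=\nu*N(0,1)$ is integrable and nonzero, so its Fourier transform is nonzero on an interval. Hence $\psi_1,\psi_1',\psi_1'',\dots$ are linearly independent. This also shows that $\kappa>0$.

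The first component of $\mu_j^{(r)}(1)$ is a nonzero multiple of $\psi_1^{(j+2r)}$. So for each $j$, the vectors $\mu_j^{(r)}(1)/r!$, $r\le N$, have a biorthogonal system $e_{j,r}\in\mathcal M$ that does not depend on $d$. For $p=\sum_{j\le k,\,r\le N}(s-1)^r\langle B_{j,r},u^{\otimes j}\rangle$, take $V=\sum B_{j,r}\otimes e_{j,r}$.

**The levels above $N$.** We have $\|\Phi(x)\|\le C\|\bar x\|$. By Cauchy–Schwarz,

$$
|\langle\Phi_{>N}(x),\Phi_{>N}(x')\rangle|\le|\cos(x,x')|^N\,\|\Phi(x)\|\,\|\Phi(x')\|.\tag{7}
$$

For attacked copies of distinct training inputs, this is $O(d^{-k-2})=o(1/n)$.

By dominated convergence, $K$ is a continuous function of $(s,s',u^\top u')$, and this function does not depend on $d$. So uniformly over $x\in G$ and $z\in\mathcal Z$,

$$
\|\Phi(x+z)-\Phi(x)\|\to0,\qquad\|\Phi_{>N}(x)\|^2\to\kappa_{>N}:=\sum_{j>N}\|\mu_j(1)\|^2 .
$$

Gershgorin's theorem now gives two estimates in operator norm. The Gram matrix of the $\Phi_{>N}(x_i)$ is $\kappa_{>N}I+o(1)$. For every choice of $z_i\in\mathcal Z$, the Gram matrix of the differences $\Phi_{>N}(x_i+z_i)-\Phi_{>N}(x_i)$ is $o(1)$.

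**Proof of (b).** Fix $U$, and let $z(x)$ be a measurable maximizer of $\langle U,\Phi_{>N}(x+z)\rangle^2$. Put $Y=1_G(x)\Phi_{>N}(x+z(x))$, and let $Y'$ be an independent copy. Bounding the operator norm of $\mathbb E\,Y\otimes Y$ by its Hilbert–Schmidt norm, and using (7) and (F3), gives

$$
\mathbb E\langle U,Y\rangle^2\le\big(\mathbb E\langle Y,Y'\rangle^2\big)^{1/2}\|U\|^2\le Cd^{-k-2}\|U\|^2 .
$$

By Lemma 1(a), the remaining terms in (6) contribute at most $d^{-k-1+o(1)}\|U\|^2$.

**Proof of (c).** Combine (6), Lemma 1(b,c) and the two Gram estimates above. Whp the Gram matrix of the $\Xi(x_i)$ is $\kappa I+o(1)$, and for all $U$,

$$
\sum_i\sup_z\big(g_U(x_i+z)-\langle U,\Xi(x_i)\rangle\big)^2\le o(1)\|U\|^2.\tag{8}
$$

The triangle inequality gives (c).

**Proof of (d).** Let $W_0=\kappa^{-1}\sum_iv_i\Xi(x_i)$. Then $\|W_0\|^2=(1+o(1))\|v\|^2/\kappa$, and the vector $(\langle W_0,\Xi(x_i)\rangle)_i$ is within $o(\|v\|)$ of $v$. By (5) and (a), there is $V$ on levels at most $k$ with $p_V=p_{W_0}$ and $\|V\|=o(\|v\|)$. Take $W=W_0-V$. Then $f_W=g_W$ and $\langle V,\Xi\rangle=0$, so (8) proves (d). ∎

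### A.3 Proof of Theorem 2

Define the slack $\xi_f(x,y)=\sup_z(1-yf(x+z))_+$, and put $\bar\xi_f=\min(\xi_f,2)$. Then $R(f)=\mathbb E\bar\xi_f^{\,2}$ and $\widehat L(f)=\frac1n\sum_i\xi_f(x_i,y_i)^2$. Replacing $f$ by $f+g$ changes each slack by at most $\sup_z|g(x+z)|$.

By Lemma 2(b) and (F3), $\sqrt{R(f_U)}\le\sqrt{R(p_U)}+o(1)$, uniformly over $\|U\|^2\le C_1n$.

The ball $\{|p|_{\mathcal P}\le C\sqrt n\}$ has a $(1/d)$-net whose logarithmic size is $O(d^k\log d)=o(n)$. Since $\bar\xi^{\,2}\le4$, Hoeffding's inequality and (F3) show that whp, uniformly on this ball,

$$
R(p)\le\frac1n\sum_i\bar\xi_p(x_i,y_i)^2+o(1)\le\widehat L(p)+o(1).
$$

Finally, Lemma 2(c) gives

$$
\Big|\sqrt{\widehat L(p_U)}-\sqrt{\widehat L(f_U)}\Big|\le\sqrt{(\kappa+o(1))/n}\;\|U\|.\tag{9}
$$

These three bounds prove (1). ∎

## B Proofs for the training dynamics

### B.1 The tangent flow

For either loss, $\widehat L(U):=\widehat L(f_U)$ is convex and continuous on $\mathcal H$. By Brezis (1973, Theorems 3.1 and 3.2), there is a unique Lipschitz curve with $U_0=0$ and $-\dot U_t\in\partial\widehat L(U_t)$ almost everywhere. It satisfies $\frac d{dt}\widehat L(U_t)=-\|\dot U_t\|^2$. Since $\widehat L(0)\le1$, it follows that for every $V$,

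$$
\frac d{dt}\frac{\|U_t-V\|^2}2\le\widehat L(V)-\widehat L(U_t),\qquad
\widehat L(U_t)\le\widehat L(V)+\frac{\|V\|^2}{2t},\qquad\|U_t\|\le\sqrt t.\tag{10}
$$

**Lemma 3.** *For the squared hinge loss there is $\lambda=(1-o(1))\sqrt{\kappa/n}$ such that whp the following hold. We have $\widehat L(U_t)\le e^{-4\lambda^2t}$ and $\|U_t\|\le1/\lambda$, the limit $U_\infty$ exists, and*

$$
\sqrt{\widehat L(U_t)}+\lambda\|U_t\|\le\sqrt{R_k^*}+o(1)\qquad\text{for all }t\in[d^{\alpha'},\infty].\tag{11}
$$

*Proof.* **Monotonicity.** Let $U$ have training slacks $\xi_i$. Apply Lemma 2(d) with $v_i=y_i\xi_i$, and put $e_i=\sup_z|f_W(x_i+z)-v_i|$. For $\tau\in(0,1)$, the $i$th slack of $U+\tau W$ is at most $(1-\tau)\xi_i+\tau e_i$. Hence

$$
\widehat L(U+\tau W)\le\big(1-(1-o(1))\tau\big)^2\,\widehat L(U).
$$

Letting $\tau\to0$, every $\zeta\in\partial\widehat L(U)$ satisfies $\langle\zeta,W\rangle\le-2(1-o(1))\widehat L(U)$. Since $\|W\|^2\le(1+o(1))n\widehat L(U)/\kappa$, we obtain

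$$
\|\zeta\|\ge2\lambda\sqrt{\widehat L(U)}\qquad\text{for all }U .
$$

This gives the exponential decay. While the loss is positive, it also gives

$$
\frac d{dt}\sqrt{\widehat L(U_t)}=-\frac{\|\dot U_t\|^2}{2\sqrt{\widehat L(U_t)}}\le-\lambda\|\dot U_t\| .
$$

The flow stops if the loss reaches zero. So the path has length at most $1/\lambda$, and the left side of (11) is non-increasing. It remains to prove (11) at $t_0=d^{\alpha'}$.

**The comparator.** Choose $P$ of degree at most $k$ such that $Z=\sup_z(P(x+z)-y)^2$ has mean at most $\min(1,R_k^*+1/d)$. Then $\mathbb P(|P|\le3)\ge3/4$, so $\gamma(|P|\le3)$ is bounded below by Cauchy–Schwarz.

For $k\ge1$, the inequality of Carbery and Wright (2001) states that $\gamma(|P|\le a\|P\|_{L^2(\gamma)})\le Cka^{1/k}$. Therefore $\|P\|_{L^2(\gamma)}\le C$; this is immediate when $k=0$.

By Taylor's formula, $Z\le C\rho^{2k}\big(1+\sum_{r\le k}\|\nabla^rP(x)\|^2\big)$. So (F1) gives $\mathbb EZ^2\le d^{o(1)}$, and Chebyshev's inequality gives $\widehat L(P)\le R_k^*+o(1)$ whp.

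By (2) and (3), $|P|\le Cd^{k/2}$. Lemma 2(a) provides $V$ with $p_V=P$ and $\|V\|^2\le Cd^k$. By (9), $\widehat L(V)\le R_k^*+o(1)$. Since $d^k\ll t_0\ll n$, (10) yields $\widehat L(U_{t_0})\le R_k^*+o(1)$ and $\lambda\|U_{t_0}\|=o(1)$. ∎

### B.2 Finite width and finite step size

**Lemma 4.** *For either loss and every $A\ge1$, there is $C_0$ such that if $h\ge d^{C_0}$ and $\eta\le d^{-C_0}$, then whp*

$$
|f_T(x)-f_{U_{\eta T}}(x)|\le d^{-A}\|\bar x\|\qquad\text{for all }x\in\mathbb R^d\text{ and }\eta T\le d^A .
$$

*Proof.* Let $\widetilde x_i^m$ be the attacks used by the network at step $m$. Put

$$
c_i^m=\frac\eta n\big|\ell'(y_if_m(\widetilde x_i^m))\big|,\qquad
S_m=\sum_{m'<m}\sum_ic_i^{m'},\qquad
\widetilde U_m=\sum_{m'<m}\sum_ic_i^{m'}y_i\Phi(\widetilde x_i^{m'}).
$$

Up to step $m$, each $\theta_j$ stays within $\omega=CS_m/\sqrt h$ of its initial value.

**Linearization.** Intersections of two half-spaces in $\mathbb R^{d+1}$ have VC dimension $O(d)$. So whp the empirical law of the initial weights is within $d/\sqrt h$ of the Gaussian law on all such sets.

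The map $\theta\mapsto\phi'(\theta^\top\bar x)$ is a constant plus a $\nu$-mixture of half-space indicators. Moving a weight by at most $\omega$ changes such an indicator only if the weight lies in a slab of width $2\omega$. Consequently, for all $x,x'$ and all $\theta_j',\theta_j''$ within $\omega$ of $\theta_j^{(0)}$,

$$
\Big|\frac1h\sum_j\phi'(\theta_j'^\top\bar x)\phi'(\theta_j''^\top\bar x')-\mathbb E\,\phi'(\theta^\top\bar x)\phi'(\theta^\top\bar x')\Big|\le C\big(\omega+d/\sqrt h\big).
$$

Integrating the derivative of $f_\theta(x)$ along each update gives, for all $m'\le m$ and all $x$,

$$
\big|(f_m-f_{m'})(x)-f_{\widetilde U_m-\widetilde U_{m'}}(x)\big|\le\frac{C(d+S_m)}{\sqrt h}\,(S_m-S_{m'})\,\|\bar x\|.\tag{12}
$$

**Comparison with the flow.** Suppose that $\eta(m+1)\le d^A$, and that $|f_{m'}|\le d^A$ on the training attack sets for all $m'\le m$. Then $S_{m+1}\le Cd^{2A}$.

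Let $\widetilde U(t)$ interpolate linearly, with $\widetilde U(\eta m)=\widetilde U_m$. By (12), for $t\in[\eta m,\eta(m+1)]$, the functions $f_m$ and $f_{\widetilde U(t)}$ differ on the training attack sets by at most

$$
\Delta=C\big(d^{4A}/\sqrt h+\eta d^A\big).
$$

The loss $\ell$ is convex, and the points $\widetilde x_i^m$ maximize the loss of $f_m$. So for every $V$,

$$
\widehat L(V)\ge\frac1n\sum_i\ell\big(y_if_V(\widetilde x_i^m)\big)\ge\widehat L(\widetilde U(t))-\Big\langle\tfrac{d}{dt}\widetilde U(t),\,V-\widetilde U(t)\Big\rangle-Cd^A\Delta .
$$

Take $V=U_t$ and add the subgradient inequality at $U_t$. This gives $\frac d{dt}\|U_t-\widetilde U(t)\|^2\le Cd^A\Delta$. The same holds on the earlier intervals, so $\|U_t-\widetilde U(t)\|^2\le Cd^{2A}\Delta$.

For large $C_0$, this and (12) prove the claim at step $m+1$. By (10), we then have $|f_{m+1}|\le Cd^{A/2}\le d^A$ on the training attack sets, which closes the induction. ∎

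### B.3 Proof of Theorem 1

Take $A=\alpha+1$ and $T_1=\lfloor d^A/\eta\rfloor$. For $T\le T_1$, part (ii) follows from Theorem 2 and Lemmas 3 and 4. If in addition $\eta T\ge(n\log n)/\kappa$, then $\widehat L(U_{\eta T})\le n^{-4+o(1)}$, so every training slack of $f_T$ is $o(1)$. It remains to show that the network hardly moves after $T_1$.

At step $T_1$, all training slacks are at most $\varsigma=3d^{-A}$. Let $W=3\varsigma U_\infty$, which has adversarial margin at least $3\varsigma$ at every training point. Put $D_m=\widetilde U_m-\widetilde U_{T_1}$. We prove by induction that

$$
S_m-S_{T_1}\le5\varsigma/\lambda^2=d^{-1+o(1)}\qquad\text{for all }m\ge T_1.\tag{13}
$$

Suppose (13) holds up to step $m$. For large $C_0$, the error in (12) with $m'=T_1$ is then at most $\varsigma$ on the training attack sets. Let $\xi_i$ be the slacks of $f_m$, so that $c_i^m=2\eta\xi_i/n$. If $\xi_i>0$, then

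$$
y_i\langle D_m-W,\Phi(\widetilde x_i^m)\rangle\le(1-\xi_i)-(1-\varsigma)+\varsigma-3\varsigma=-\xi_i-\varsigma .
$$

Also $\|D_{m+1}-D_m\|^2\le C(\sum_ic_i^m)^2\le C\eta\sum_ic_i^m\xi_i$. Since $\eta$ is small, expanding the square gives

$$
\|D_{m+1}-W\|^2\le\|D_m-W\|^2-2\varsigma(S_{m+1}-S_m).
$$

Summing, and using $\|W\|\le3\varsigma/\lambda$, proves (13) at step $m+1$.

By (12) and (13), $|f_T(x)-f_{T_1}(x)|\le d^{-1+o(1)}\|\bar x\|$ for all $T\ge T_1$. So the risk bound and the zero training error persist. Finally, $S_\infty<\infty$. Hence the weights converge and every slack tends to zero, which completes (i). ∎

### B.4 Proof of Theorem 4

We use a margin argument in the manner of Ji and Telgarsky (2021). Let $U^\circ$ be the limit of the squared hinge flow, and put $J=\|U^\circ\|$. All adversarial training margins of $U^\circ$ are at least 1, and $\lambda J\le\sqrt{R_k^*}+o(1)$ by (11). From now on, $\widehat L$ and $U_t$ refer to the logistic loss.

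Let $t_1$ be the first time at which $\widehat L(U_t)\le n^{-2}$. The first inequality in (10), with $V=2(\log n)U^\circ$, gives $\|U_{t_1}\|\le4J\log n$.

Adding $\tau U^\circ$ raises each margin by at least $\tau$. Moreover, $|\ell'|=1-e^{-\ell}\ge\ell(1-\ell)$, and after $t_1$ each sample has loss at most $1/n$. So for $t>t_1$, every subgradient has norm at least $(1-1/n)\widehat L(U_t)/J$. With $b_t=\log(1/\widehat L(U_t))$, this gives $\dot b_t\ge(1-1/n)\|\dot U_t\|/J$. Therefore

$$
\|U_t\|\le J\big(4\log n+(1+2/n)b_t\big).
$$

The smallest training margin $\mathrm m(t)$ satisfies $\ell(\mathrm m(t))\le n\widehat L(U_t)$, so $\mathrm m(t)\ge b_t-\log(2n)$.

Let $Q\ge8$ be a constant and $t\ge n^Q$. The second inequality in (10), with $V=(\log t)U^\circ$, gives $\widehat L(U_t)\le t^{-1/2}$. Thus $t\ge t_1$ and $b_t\ge(Q/2)\log n$, and so

$$
\|U_t\|/\mathrm m(t)\le J\big(1+C/Q+o(1)\big).
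$$

The vector $U_t/\mathrm m(t)$ has zero squared hinge loss. By Theorem 2, its risk is at most $(1+C/Q)^2R_k^*+o(1)$. Since $R_k^*\le1$, we can choose $Q$ so that this is at most $R_k^*+\delta/2+o(1)$. Take $A_0=\alpha Q+1$. Lemma 4 transfers the margin and the risk bound to the network, because $\mathrm m(t)\ge1$ and $d^{-A}\|U_t\|/\mathrm m(t)\to0$. ∎

## C Proofs for the minimal adversarial risk

Theorem 3 follows from Theorem 1 and the two lemmas below. Choose $\alpha_0$ so that Lemma 5 gives $R_k^*\le R^*_\infty+\delta^2/2$ whenever $\alpha>\alpha_0$. Then apply Lemma 6 to $[f_T]$.

**Lemma 5.** *For the $\mathcal L_2$ ball of radius $\epsilon$, we have $R_k^*\le R_\infty^*+\delta_k$, where $\delta_k\to0$ at a rate depending only on $\epsilon,\Lambda$ and $(C_q)$.*

*Proof.* We smooth with Gaussian noise, as in randomized smoothing (Cohen et al., 2019), and choose the noise level so that no attack radius is lost. Let $f:\mathbb R^d\to[-1,1]$ be Borel. Let $f_r^+(x)$ and $f_r^-(x)$ be its supremum and infimum on the open ball of radius $r$ around $x$. Define

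$$
O_tf(x)=\mathbb E_{x'\sim\gamma}\,f\big(e^{-t}x+\sqrt{1-e^{-2t}}\,x'\big).
$$

**Choosing the noise level.** Fix an integer $m$. Put $t_1=1$, $r_i=\epsilon e^{-t_i}$ and $t_{i+1}=\min\{t_i,(\epsilon-r_i)^2/m^2\}$. The functions

$$
\Delta_i=(f^+_{r_{i+1}}-f^+_{r_i})+(f^-_{r_i}-f^-_{r_{i+1}})
$$

are nonnegative and sum to at most 2. So $\mathbb E_\gamma\Delta_i\le2/m$ for some $i\le m$. Fix this $i$, and put $t=t_{i+1}$ and $F=O_tf$.

Let $g=(\epsilon-r_i)^{-1}\int_{r_i}^\epsilon f_r^+\,dr$, so that $f^+_{r_i}\le g\le f^+_\epsilon$. Since $f_r^+(x')\le f^+_{r+\|x-x'\|}(x)$, the function $g$ is $2/(\epsilon-r_i)$-Lipschitz. Its Hermite expansion therefore gives

$$
\mathbb E_\gamma(O_tg-g)^2\le t\,\mathbb E_\gamma\|\Sigma^{1/2}\nabla g\|^2\le4\Lambda/m^2 .
$$

For $\|z\|<\epsilon$ we have $\|e^{-t}z\|<r_{i+1}$. Hence

$$
F(x+z)\le O_tf^+_{r_{i+1}}(x)\le f_\epsilon^+(x)+|O_tg-g|(x)+O_t\Delta_i(x).
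$$

By continuity of $F$, the resulting bound extends to $\|z\|=\epsilon$. The last two terms are bounded and have $\gamma$-mean at most $C/m$. So their mean under the law of $x$ is at most $C/\sqrt m$. The symmetric argument bounds $F(x+z)$ from below by $f_\epsilon^-(x)$, up to the same error. Therefore $R(F)\le R(f)+C/\sqrt m$.

**Truncation.** Write $F=\sum_je^{-tj}H_j$, where $H_j$ is the degree-$j$ Hermite component of $f$. Then $\mathbb E_\gamma\|\nabla^rH_j\|^2\le(\Lambda j)^r$. Put $p=1+e^t>2$. Taylor's formula and (F1) give

$$
\Big\|\sup_z|H_j(\cdot+z)|\Big\|_{L^p(\gamma)}\le e^{tj/2}\sum_r\frac{(\epsilon\sqrt{\Lambda j})^r}{r!}\le e^{tj/2+\epsilon\sqrt{\Lambda j}} .
$$

In particular, the series for $F$ converges uniformly on almost every attack ball. By Hölder's inequality against $w$, truncation at degree $k$ yields

$$
\sqrt{R_k^*}\le\sqrt{R(F)}+C(t)\sum_{j>k}e^{-tj/2+\epsilon\sqrt{\Lambda j}} .
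$$

Here $t$ ranges over a finite set determined by $m$ and $\epsilon$. Take the infimum over $f$, then let $k\to\infty$, and finally let $m\to\infty$. ∎

**Lemma 6.** *For every Borel $f:\mathbb R^d\to[-1,1]$ and $\delta\in(0,1)$,*

$$
\frac1{2\delta}\int_{-\delta}^\delta\mathcal E(\{f>\tau\})\,d\tau\le\mathcal E^*+\frac\delta2+\frac{R(f)-R^*_\infty}{4\delta}.
$$

*Proof.* Write $\mathcal E=\mathcal E^++\mathcal E^-$ for the errors on $y=1$ and $y=-1$. Put $\mathcal E_\tau=\mathcal E+\tau(\mathcal E^--\mathcal E^+)$ and $\Omega_\tau=\{f>\tau\}$. The identities $(1-v)^2=2\int_v^1(1-\tau)\,d\tau$ and $(1+v)^2=2\int_{-1}^v(1+\tau)\,d\tau$ give

$$
R(f)=2\int_{-1}^1\mathcal E_\tau(\Omega_\tau)\,d\tau .
$$

The indicator that $x+\mathcal Z$ meets a set is submodular in that set. Hence $\mathcal E$ is submodular, as observed by Bungert et al. (2023).

Let $\Omega^*$ satisfy $\mathcal E(\Omega^*)\le\mathcal E^*+\iota$. By submodularity, both $\mathcal E(\Omega\cap\Omega^*)$ and $\mathcal E(\Omega\cup\Omega^*)$ are at most $\mathcal E(\Omega)+\iota$. The difference $\mathcal E^--\mathcal E^+$ is increasing in the set. Therefore

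$$
\mathcal E_\tau(\Omega\cap\Omega^*)\le\mathcal E_\tau(\Omega)+\iota\quad(\tau\ge0),\qquad
\mathcal E_\tau(\Omega\cup\Omega^*)\le\mathcal E_\tau(\Omega)+\iota\quad(\tau\le0).
$$

Define $\widetilde f=\max(f,\delta)$ on $\Omega^*$ and $\widetilde f=\min(f,-\delta)$ elsewhere. Its superlevel sets are $\Omega_\tau\cup\Omega^*$ for $\tau<-\delta$, $\ \Omega^*$ for $|\tau|<\delta$, and $\Omega_\tau\cap\Omega^*$ for $\tau>\delta$. Hence

$$
R^*_\infty\le R(\widetilde f)\le R(f)+2\int_{-\delta}^\delta\big(\mathcal E_\tau(\Omega^*)-\mathcal E_\tau(\Omega_\tau)\big)\,d\tau+4\iota .
$$

Finally, $\int_{-\delta}^\delta\mathcal E_\tau(\Omega^*)\,d\tau=2\delta\,\mathcal E(\Omega^*)$ and $\mathcal E_\tau\ge\mathcal E-|\tau|$. Rearranging and letting $\iota\to0$ proves the claim. ∎
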